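# Privacy Amplification by Past Noise: Optimal Rates for Averaged Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy amplification by iteration credits a sample with the noise added *after* the sample is used. The last samples of a run therefore gain nothing, which is why the Snowball-SGD algorithm of Feldman, Koren and Talwar (2020) needs growing batches. We ask whether noise added *before* a sample is used can protect it, and show that it can.

Consider any contractive noisy iteration with $T$ steps, and release the average of $\sqrt T$ equally spaced iterates. Then every sample, including the last, is protected as if the noise variance were $\sqrt T$ times larger. This holds in every dimension, up to factors logarithmic in $1/\delta$, and no fixed weighted average does better. Under a mild bound on the dimension we remove the logarithmic loss and find the tight rate for every spacing. As an application, one-pass noisy SGD with constant batch size, step size and noise attains the optimal excess loss for smooth losses up to dimension about $n^{3/4}$. The analysis without amplification stops at $n^{1/2}$.

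## 1 Introduction

A *contractive noisy iteration* (CNI) is a process in $\mathbb R^d$ of the form
$$X_r=\psi_r(X_{r-1})+Z_r,\qquad r=1,\dots,T,$$
where the maps $\psi_r$ are $1$-Lipschitz and the $Z_r\sim\mathcal N(0,\sigma^2\mathbb I)$ are independent. The main example is one pass of noisy stochastic gradient descent (SGD) over smooth convex losses. Changing one sample changes a single map $\psi_t$, by at most some amount $s$. Releasing the whole trajectory is then differentially private with $\varepsilon\approx s/\sigma$, if we ignore the dependence on $\delta$. Informally, a release has *amplification* $A$ if it achieves $\varepsilon\approx s/(\sigma\sqrt A)$.

Feldman, Mironov, Talwar and Thakurta [FMTT18] showed that the last iterate has amplification $T-t+1$ for the sample used at step $t$. Their analysis has been extended to strong convexity, multiple passes and finer notions of privacy [BBGG19, AT22, YS22, BSA24]. Differential privacy, however, is governed by the worst sample, and the last iterate gives the last sample no amplification. The cyclic-batch bounds of [BSA24], for example, retain an unamplified term.

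One remedy is to randomize the stopping time or the order of the data [FMTT18, ADC20, SBD21]. But some sample still comes last with probability at least $1/T$. For $\delta\ll1/T$, releasing the last iterate of an arbitrary CNI then requires $s/\sigma=O(\sqrt{\log T})$.

Feldman, Koren and Talwar [FKT20] avoid the problem by changing the algorithm: Snowball-SGD uses larger batches near the end of the run. They also consider releasing the average iterate, and exhibit a CNI for which it has amplification only $O(T^{1/3})$, even for the first sample. Averaging checkpoints is useful in practice, but it is treated there as post-processing of an already private trajectory [SGM+22].

These arguments credit a sample only with noise from its own step onward. We ask whether *earlier* noise can protect it. Any weighted average that amplifies privacy for all samples must use earlier noise, since the sample entering its final term is followed by just one relevant noise vector.

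Our main result answers the question. We call the averaged iterates, and also their times, *checkpoints*.

**Theorem 1.1.** *There is a universal constant $C$ for which the following holds. Consider two CNIs that differ only at step $t$, with $\sup_x\|\psi_t(x)-\psi'_t(x)\|\le s$. Let $\mathcal I\subseteq[T]$ consist of $m$ times, any two at least $k$ apart. Let $\delta\in(0,1)$ and $\ell=\ln(2/\delta)$. The averages $\frac1m\sum_{i\in\mathcal I}X_i$ and $\frac1m\sum_{i\in\mathcal I}X'_i$ are $(\varepsilon,\delta)$-indistinguishable for each value of $\varepsilon$ below, provided that it is at most $1$.*

*(a) In every dimension and for every $t$,*
$$\varepsilon=C\,\frac s\sigma\left(\sqrt{\frac\ell k}+\frac{\ell^2}{\sqrt m}\right).$$

*(b) If $m\ge C\ln(2d)\ln(2m/\delta)$, then for every $t$,*
$$\varepsilon=C\,\frac s\sigma\sqrt{\ell\left(\frac1m+\frac1{(mk^2)^{1/3}}\right)}.$$

*(c) Under the condition of (b), if $t=\max\mathcal I$ then $\varepsilon=C\frac s\sigma\sqrt{\ell/m}$. This remains true if $X_{t-1}$ is released as well.*

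Section 7 gives matching lower bounds. Under the condition of (b), the worst-case rates are as follows.

| Release | Amplification for the worst sample |
|---|---|
| Last iterate | $1$ |
| Average of all iterates | $\Theta(T^{1/3})$ |
| Average of every $k$-th iterate | $\Theta(\min\{T/k,(kT)^{1/3}\})$ |
| Best fixed weighted average | $\Theta(\sqrt T)$, attained at $k=\sqrt T$ |

In particular, $s/\sigma$ can be nearly as large as $T^{1/4}$, with the data in a fixed public order. By (c), the plain average gives the *last* sample amplification $T$, which is what the last iterate gives the *first*. We next describe the ideas in the proofs.

**The difficulty.** A standard argument reduces the problem to hiding a bounded displacement $H$ of the sum of the checkpoints. Later checkpoints can absorb $H$ by an adapted change of the noise, as in the work of Guillin and Wang [GW12]. Earlier checkpoints could absorb a deterministic displacement, as in shift Harnack inequalities [Wan14, AC24]. Our displacement is computed from the trajectory after the earlier noise has been drawn. It may therefore point in a direction where, given the present state, that noise has left almost no uncertainty.

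**Smoothing the displacement.** Our first approach uses the fact that the states on which $H$ depends are hidden. We reveal noisy versions of them gradually, as in stochastic localization [Eld13], and replace $H$ by a time average of its conditional expectations. The derivative of the new displacement is bounded in *Frobenius* norm by the square root of the quadratic variation of a bounded martingale. The cost of moving an earlier checkpoint then splits into two Gaussian divergences whose dimension-dependent trace terms cancel. This proves (a).

**Protecting all directions at once.** Our second approach conditions on all iterates except a set of early checkpoints. A single checkpoint may then be nearly determined in some directions. We show that a group of $O(\log d)$ checkpoints has no such direction with constant probability. From many groups we extract binomial noise in the direction of $H$. This proves (b) and (c).

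**The role of the dimension.** Some bound on the dimension is necessary in (c). In dimension $\exp(\mathrm{poly}(T))$, revealing the single earlier iterate $X_{t-1}$ can destroy all protection by past noise. Thus any proof of (a) must use the secrecy of that iterate.

We do not know whether (b) holds in every dimension, or whether the factor $\ell^2$ in (a) can be reduced to $\sqrt\ell$. Our guarantees are for $(\varepsilon,\delta)$-privacy, and we do not prove Rényi bounds of all orders.

## 2 Preliminaries

### 2.1 Differential Privacy

Random variables $Y,Y'$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr[Y\in E]\le e^\varepsilon\Pr[Y'\in E]+\delta$ for all events $E$, and the same holds with $Y,Y'$ exchanged. An algorithm is $(\varepsilon,\delta)$-differentially private if its outputs on any two datasets differing in one sample are $(\varepsilon,\delta)$-indistinguishable [DKM+06].

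We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The density of $\mathcal N(0,v\mathbb I)$ is $\gamma_v$. Constants in $O(\cdot)$ are universal.

### 2.2 Moment Inequalities

We use three standard facts.

**Fact 2.1.** *Let $Z_1,Z_2,\dots$ be independent standard Gaussian vectors. Let $u_r$ be determined by $Z_1,\dots,Z_{r-1}$, with $\|u_r\|\le b_r$ for constants $b_r$. Then $\|\sum_r\langle u_r,Z_r\rangle\|_p=O\big((p\sum_rb_r^2)^{1/2}\big)$ for $p\ge2$.*

**Fact 2.2** (Marcinkiewicz–Zygmund). *If real random variables $Y_i$ are independent and centered conditionally on some $\sigma$-field, then $\|\sum_iY_i\|_p\le2\big(p\sum_i\|Y_i\|_p^2\big)^{1/2}$ for $p\ge2$.*

**Fact 2.3** (Energy inequality [DM82, Ch. VI]). *Let $(Q_\tau)$ be a continuous increasing process adapted to $(\mathcal G_\tau)$, with $Q_0=0$ and final value $Q$. If $\mathbb E[Q-Q_\tau\mid\mathcal G_\tau]\le s^2$ for all stopping times $\tau$, then $\mathbb EQ^j\le j!\,s^{2j}$ for all integers $j\ge1$.*

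Fact 2.3 applies to the quadratic variation, summed over coordinates, of a continuous vector martingale of norm at most $s$.

### 2.3 The Gaussian Divergence

For a $C^1$ vector field $u$ on $\mathbb R^d$, define
$$\partial^*u(z)=\langle u(z),z\rangle-\operatorname{tr}Du(z).$$
The next lemma is a form of Meyer's inequality [Mey84]. We need an explicit constant, so we derive it from the Gaussian change of variables formula (cf. [Ram74]).

**Lemma 2.4.** *Let $R=(\|u\|^2+\|Du\|_F^2)^{1/2}$. Under the standard Gaussian measure, $\|\partial^*u\|_p\le2p\|R\|_p$ for every even $p\ge2$.*

*Proof.* By density in the Gaussian Sobolev space, assume that $u$ is smooth and compactly supported. For small real $\lambda$ the map $z\mapsto z+\lambda u(z)$ is a diffeomorphism. Changing variables gives
$$\mathbb E\big[e^{-\lambda\partial^*u}a(\lambda)\big]=1,\qquad a(\lambda)=\det(\mathbb I+\lambda Du)\,e^{-\lambda\operatorname{tr}Du-\lambda^2\|u\|^2/2}.\tag{1}$$
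For complex $x$ we have $|(1+x)e^{-x}|\le e^{|x|^2/2}$. The squared moduli of the eigenvalues of $Du$ sum to at most $\|Du\|_F^2$. Hence $|a(\lambda)|\le e^{|\lambda|^2R^2/2}$ for complex $\lambda$. The Taylor coefficients of $a$ satisfy $a_0=1$ and $a_1=0$, and Cauchy's estimate at radius $1/R$ gives $|a_j|\le2R^j$.

The coefficient of $\lambda^p$ in (1) vanishes. Assume $\|\partial^*u\|_p>0$ and put $x=p\|R\|_p/\|\partial^*u\|_p$. By Hölder's inequality,
$$\|\partial^*u\|_p^p\le2\sum_{j=2}^pp^j\,\mathbb E\big[|\partial^*u|^{p-j}R^j\big]\le2\|\partial^*u\|_p^p\sum_{j=2}^px^j .$$
This forces $x>1/2$. ∎

## 3 Reduction to a Single Displacement

By scaling, take $\sigma=1$. We take $X_0$ to be deterministic, since a random start can be conditioned on. Steps after the last checkpoint are irrelevant, so assume $t\le T=\max\mathcal I$.

We may also assume that all maps are smooth. Mollification preserves contractivity and the bound $s$. It changes the maps uniformly little, so the laws of the trajectories converge in total variation.

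### 3.1 Interpolating Between the Two Iterations

For $\theta\in[0,1]$, run the CNI with the contraction $(1-\theta)\psi_t+\theta\psi'_t$ at step $t$. Let $S=S_\theta=\sum_{i\in\mathcal I}X_i$. Let $p$ be the smallest even integer with $p\ge\ell$, so that $p=O(\ell)$.

A *test function* is a smooth $\varphi:\mathbb R^d\to[0,1]$ with bounded gradient. A functional $\Lambda$ on test functions has *cost* $\kappa$ if
$$\Lambda(\varphi)\le\kappa\big(\mathbb E\varphi(S)+e^{-p}\big)\quad\text{for all }\varphi .$$
Costs add when functionals are added.

**Lemma 3.1.** *(i) The functional $\mathbb E[\varphi(S)\,\Xi]$ has cost $e\|\Xi\|_p$.*

*(ii) If $\frac d{d\theta}\mathbb E\varphi(S_\theta)$ has cost $\varepsilon\le1$ for every $\theta$, then $\Pr[S_1\in E]\le e^\varepsilon\Pr[S_0\in E]+\delta$ for all $E$.*

*Proof.* Put $x=\mathbb E\varphi(S)$. Hölder's inequality gives $\mathbb E[\varphi(S)\Xi]\le\|\Xi\|_p\,x^{1-1/p}$, and $x^{1-1/p}\le e(x+e^{-p})$. This proves (i).

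For (ii), integrating the differential inequality gives
$$\mathbb E\varphi(S_1)\le e^\varepsilon\mathbb E\varphi(S_0)+(e^\varepsilon-1)e^{-p}.$$
The last term is at most $\delta$. Test functions approximate the indicator of $E$ in $L^1$ of both laws. ∎

The reverse inequality follows by exchanging the two CNIs. From now on we fix $\theta$, let $\Delta$ be the difference $\psi'_t-\psi_t$ of the original maps, and write $\psi_t$ for the interpolated map.

Let $J_r=D\psi_r(X_{r-1})$, a matrix of operator norm at most $1$. The derivative $\dot X_r=\partial_\theta X_r$ vanishes for $r<t$, and
$$\dot X_t=\Delta(X_{t-1}),\qquad \dot X_r=J_r\dot X_{r-1}\quad(r>t).$$
Thus $\|\dot X_r\|\le s$, and $\dot X_r$ is a function of $X_{t-1},\dots,X_{r-1}$.

**Lemma 3.2.** *Let $M\ge1$ be an integer, let $K=Mk$, and define*
$$H=\sum_{i\in\mathcal I,\ t\le i\le t+K-2}\Big(1-\frac{i-t+1}K\Big)\dot X_i .$$
*Then $\|H\|\le Ms$, and the functional $\frac d{d\theta}\mathbb E\varphi(S)-\mathbb E\langle H,\nabla\varphi(S)\rangle$ has cost $O(s\sqrt{p/K})$.*

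*Proof.* The sum has at most $M$ terms, which gives the first claim. For $t\le r\le T$, Gaussian integration by parts in $Z_r$ yields
$$\mathbb E\big[\varphi(S)\langle\dot X_r,Z_r\rangle\big]=\mathbb E\Big\langle\sum_{i\in\mathcal I,\ i\ge r}\dot X_i,\ \nabla\varphi(S)\Big\rangle .\tag{2}$$
Sum over $t\le r\le\min\{T,t+K-1\}$ and divide by $K$. On the right, $\dot X_i$ gets the coefficient $\min\{1,(i-t+1)/K\}$, so we obtain the stated functional. On the left, apply Fact 2.1 and Lemma 3.1(i). ∎

Equation (2) with $r=t$ shows that the entire derivative has cost $O(s\sqrt p)$. This proves Theorem 1.1 for $m<100$. We therefore assume $m\ge100$, and we will choose $M\le m/10$.

### 3.2 Moving One Checkpoint

The trajectory has density $\prod_r\gamma_1(x_r-\psi_r(x_{r-1}))$. The negative gradient of its logarithm with respect to $x_i$ is
$$V_i=Z_i-J_{i+1}^\top Z_{i+1},$$
where the second term is omitted if $i=T$. Integrating by parts in $x_i$, for $i\in\mathcal I$, gives
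$$\mathbb E[V_i\mid X_{\ne i}]=0,\qquad\mathbb E[\nabla\varphi(S)\mid X_{\ne i}]=\mathbb E[\varphi(S)V_i\mid X_{\ne i}].\tag{3}$$

Call a checkpoint $i$ *early* if $i\le t-3$ and *late* if $i\ge t+K-1$. At most $M+2\le m/5$ checkpoints are neither. Taking every other element of the larger class, we obtain a set $\mathcal I'$ with the following properties:

- $|\mathcal I'|\ge m/5$;
- no two of its elements are consecutive times;
- its elements are all early or all late.

By the Markov property, the $X_i$ with $i\in\mathcal I'$ are independent given the other iterates.

**Lemma 3.3.** *If $\mathcal I'$ is late, then $\mathbb E\langle H,\nabla\varphi(S)\rangle$ has cost $O(Ms\sqrt{p/m})$.*

*Proof.* By (3), the functional equals $\mathbb E[\varphi(S)\Xi]$ with
$$\Xi=\frac1{|\mathcal I'|}\sum_{i\in\mathcal I'}\big(\langle H,Z_i\rangle-\langle J_{i+1}H,Z_{i+1}\rangle\big).$$
Each coefficient is determined before the noise it multiplies, so Fact 2.1 applies. ∎

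This argument fails for early checkpoints, because $H$ then depends on $Z_i$ and $Z_{i+1}$. The next two sections treat that case.

## 4 Amplification by Past Noise via Smoothing

In this section $M=1$ and $\mathcal I'$ is early. We may assume that the sum defining $H$ has a term, with index $j\le t+k-2$. Then $H$ is a function of $X_{t-1},\dots,X_{j-1}$. None of these iterates is a checkpoint, because checkpoints are at least $k$ apart. We use this to replace $H$ by a vector that depends smoothly on the past.

### 4.1 The Smoothed Displacement

Write $Z_{t-1}=W_1$ and $Z_j=W'_1$ for independent standard Brownian motions $W,W'$ on $[0,1]$. Let $\omega$ consist of $W$, $W'$ and the remaining noise vectors $Z_r$ with $r\ge t$. It is independent of $X_{\le t-2}$.

**Lemma 4.1.** *There are a vector $\bar H=\bar H(X_{t-2},\omega)$, which is $C^1$ in its first argument, and a random variable $Q\ge0$ such that*
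$$\mathbb E[\bar H\mid S]=\mathbb E[H\mid S],\qquad\|\bar H\|\le s,\qquad\Big\|\frac{\partial\bar H}{\partial X_{t-2}}\Big\|_F\le2\sqrt Q,\qquad\|\sqrt Q\|_p\le s\sqrt{p/2}.$$

*Proof.* For $0\le\tau\le1/2$, define
$$a_\tau=\psi_{t-1}(X_{t-2})+W_\tau,\qquad y_\tau=\psi_j(X_{j-1})+W'_{1-\tau}.$$
As $\tau$ grows, these observations approach the hidden segment from its two ends. Let $\mathcal G_\tau$ be generated by $X_{\le t-2}$, $Z_{>j}$ and $(a_v,y_v)_{v\le\tau}$. Since $y_0=X_j$ and the hidden segment contains no checkpoint, $S$ is $\mathcal G_0$-measurable.

Given $\mathcal G_\tau$, the hidden segment has density proportional to
$$\gamma_{1-\tau}(x_{t-1}-a_\tau)\ \prod_{r=t}^{j-1}\gamma_1\big(x_r-\psi_r(x_{r-1})\big)\ \gamma_{1-\tau}\big(y_\tau-\psi_j(x_{j-1})\big).$$
Consequently $\mathbb E[H\mid\mathcal G_\tau]=h_\tau(a_\tau,y_\tau)$, where $h_\tau(a,y)$ is smooth in $(\tau,a,y)$ and has norm at most $s$. This process is a continuous $(\mathcal G_\tau)$-martingale.

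We compute its quadratic variation. Given the whole trajectory, $a_\tau$ and $y_\tau$ are segments of independent Brownian bridges. Itô's formula therefore shows that the quadratic variation on $[0,1/2]$ is
$$Q=\int_0^{1/2}\big(\|\partial_ah_\tau\|_F^2+\|\partial_yh_\tau\|_F^2\big)(a_\tau,y_\tau)\,d\tau .$$
Quadratic variation is a limit in probability of sums of squared increments, so it does not depend on the filtration used to compute it. Fact 2.3, applied in $(\mathcal G_\tau)$, now gives $\|\sqrt Q\|_p\le s\sqrt{p/2}$.

Set
$$\bar H=2\int_0^{1/2}h_\tau(a_\tau,y_\tau)\,d\tau .$$
Then $\|\bar H\|\le s$ and $\mathbb E[\bar H\mid\mathcal G_0]=\mathbb E[H\mid\mathcal G_0]$, which gives the first two claims. For fixed $\omega$, both $a_\tau$ and $y_\tau$ are smooth $1$-Lipschitz functions of $X_{t-2}$. The chain rule and Cauchy–Schwarz give
$$\Big\|\frac{\partial\bar H}{\partial X_{t-2}}\Big\|_F\le2\int_0^{1/2}\big(\|\partial_ah_\tau\|_F+\|\partial_yh_\tau\|_F\big)\,d\tau\le2\sqrt Q.\qquad∎$$

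### 4.2 The Dimension-Free Guarantee

**Lemma 4.2.** *If $M=1$ and $\mathcal I'$ is early, then $\mathbb E\langle H,\nabla\varphi(S)\rangle$ has cost $O(sp^2/\sqrt m)$.*

*Proof.* By Lemma 4.1 we may replace $H$ with $\bar H$. For early $i$, additional conditioning on $\omega$ does not change the conditional law in (3), and it makes $\bar H$ constant. The functional therefore equals $\mathbb E[\varphi(S)\Xi]$, where
$$\Xi=\frac1{|\mathcal I'|}\sum_{i\in\mathcal I'}\langle\bar H,V_i\rangle .$$

Fix $i\in\mathcal I'$. With $\omega$ and $Z_{i+2},\dots,Z_{t-2}$ fixed, $\bar H$ is a function of $X_{i+1}$. Let $G$ be its Jacobian. The intervening steps are contractions, so $\|G\|_F\le2\sqrt Q$.

Now hold all noise variables but one fixed. As a function of $Z_i$, the field $\bar H$ has Jacobian $GJ_{i+1}$. As a function of $Z_{i+1}$, the field $J_{i+1}\bar H$ has Jacobian $J_{i+1}G$, because $J_{i+1}$ does not depend on $Z_{i+1}$. These two Jacobians have the same trace. Hence
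$$\langle\bar H,V_i\rangle=\partial^*_{Z_i}(\bar H)-\partial^*_{Z_{i+1}}(J_{i+1}\bar H).$$
Both fields have norm at most $s$, and both Jacobians have Frobenius norm at most $2\sqrt Q$. Apply Lemma 2.4 to each term conditionally on the other noise variables, and average the $p$-th powers. We obtain
$$\|\langle\bar H,V_i\rangle\|_p\le4p\big(s+2\|\sqrt Q\|_p\big)\le10\,p^{3/2}s .$$

Given $\omega$ and the iterates outside $\mathcal I'$, the terms of $\Xi$ are independent and centered. Fact 2.2 gives $\|\Xi\|_p\le20p^2s/\sqrt{|\mathcal I'|}$, and Lemma 3.1(i) completes the proof. ∎

*Proof of Theorem 1.1(a).* Take $M=1$. By Lemmas 3.2, 3.3 and 4.2, the derivative has cost $O\big(s\sqrt{p/k}+sp^2/\sqrt m\big)$ for every $\theta$. Apply Lemma 3.1(ii). ∎

## 5 Sharp Rates via Fisher Information

We now treat an arbitrary displacement, with no smoothing. Throughout this section $\mathcal I'$ is early and $m\ge C\ln(2d)\ln(2m/\delta)$. Let
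$$\mathcal G=\sigma(X_r:\ r<T,\ r\notin\mathcal I').$$
The vector $H$ of Lemma 3.2 is $\mathcal G$-measurable, and $Z_T$ is independent of $X_{<T}$.

### 5.1 Groups of Checkpoints

Let $g=\lceil12\ln(2d)\rceil$. Split $\mathcal I'$, in increasing order, into $q=\lfloor|\mathcal I'|/g\rfloor$ groups of size $g$ and a remainder. For $i\in\mathcal I'$, define
$$\mathsf F_i=\mathbb E[V_iV_i^\top\mid\mathcal G],\qquad A_i=(\mathbb I+\mathsf F_i)^{-1}.$$
The matrix $\mathsf F_i$ is the conditional Fisher information of $X_i$. It depends only on $X_{i-1}$ and $X_{i+1}$. Call a group *good* if the sum of its matrices $A_i$ is at least $\frac g{12}\mathbb I$.

The next lemma combines the matrix Chernoff method of Ahlswede and Winter [AW02] with the argument for Stam's inequality [Sta59].

**Lemma 5.1.** *(i) Each group is good with probability at least $1/2$, conditionally on which earlier groups are good.*

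*(ii) Let $\pi$ be the density, given $\mathcal G$, of the sum of the iterates in a good group. Then $\int|\partial_v\pi|\le\sqrt{12/g}$ for every unit vector $v$.*

*Proof.* By the Markov property,
$$\mathbb E[\mathsf F_i\mid X_{<i}]=\mathbb E[V_iV_i^\top\mid X_{<i}]=\mathbb I+\mathbb E[J_{i+1}^\top J_{i+1}\mid X_{<i}]\preceq2\mathbb I .$$
Matrix inversion is operator convex, so $\mathbb E[A_i\mid X_{<i}]\succeq\mathbb I/3$. Since $0\preceq A_i\preceq\mathbb I$, we have $e^{-A_i}\preceq\mathbb I-A_i/2$. Thus $\mathbb E[e^{-A_i}\mid X_{<i}]\preceq\frac56\mathbb I$.

The matrices belonging to earlier elements of $\mathcal I'$ are determined by $X_{<i}$. Let $\Sigma$ be the sum of the $A_i$ in one group. Repeated use of the Golden–Thompson inequality gives $\mathbb E\operatorname{tr}e^{-\Sigma}\le d(5/6)^g$, conditionally on the iterates before the group. By Markov's inequality, the group fails to be good with probability at most
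$$d(5/6)^ge^{g/12}\le de^{-g/12}\le1/2 .$$

For (ii), put $v_i=A_i\Sigma^{-1}v$, so that $\sum_iv_i=v$. Shifting each $X_i$ by $v_i$ shifts their sum by $v$. The $V_i$ are independent and centered given $\mathcal G$, so
$$\int|\partial_v\pi|\le\mathbb E\Big[\Big|\sum_i\langle v_i,V_i\rangle\Big|\ \Big|\ \mathcal G\Big]\le\Big(\sum_iv_i^\top\mathsf F_iv_i\Big)^{1/2}\le(v^\top\Sigma^{-1}v)^{1/2}\le\sqrt{12/g}.$$
The third inequality uses $A_i\mathsf F_iA_i\preceq A_i$. ∎

### 5.2 Extracting Binomial Noise

Lemma 5.1 says nothing about tails. To obtain a small $\delta$, we extract a fair coin from each of many groups. This is the Bernoulli part decomposition [McD79], followed by a version of the binomial mechanism [DKM+06].

**Lemma 5.2.** *Let $\rho$ be the density of $\mathrm{Bin}(N,\frac12)+U+U'-1$, where the summands are independent and $U,U'$ are uniform on $[0,1]$. If $N\ge100p$, then every measurable $\phi:\mathbb R\to[0,1]$ satisfies*
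$$\int\phi\,|\rho'|\le O\big(\sqrt{p/N}\big)\Big(\int\phi\rho+e^{-p}\Big).$$

*Proof.* The density $\rho$ interpolates the binomial probabilities linearly, and is symmetric and unimodal. On $(a,a+1)$, for an integer $0\le a<N$,
$$\frac{|\rho'|}\rho\le\frac{|N-2a-1|}{\min\{a+1,N-a\}}.$$
Put $R=2+\sqrt{2Np}\le N/4$. Within distance $R$ of $N/2$, this ratio is at most $4(2R+1)/N=O(\sqrt{p/N})$.

Outside that interval, $|\rho'|$ integrates to $2\rho(N/2+R)$. By Hoeffding's inequality, the mass of $\rho$ beyond $N/2+R/2$ is at most $e^{-p}$. Monotonicity then gives $\rho(N/2+R)\le2e^{-p}/R$. ∎

**Lemma 5.3.** *For every $\mathcal G$-measurable $H$ with $\|H\|\le h$, the functional $\mathbb E\langle H,\nabla\varphi(S)\rangle$ has cost $O(h\sqrt{p/m})$. This also holds if the test function is allowed to depend on $\mathcal G$.*

*Proof.* Condition on $\mathcal G$ and write $H=\|H\|v$ with $v$ a unit vector. Let $b=\sqrt{g/48}$. For a good group whose sum has density $\pi$, define
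$$\pi_-(x)=\min_{0\le u\le b}\pi(x+uv).$$
By Lemma 5.1(ii), $\int\pi_-\ge1-b\int|\partial_v\pi|\ge1/2$. Moreover, every probability measure $\nu$ on $[0,b]$ satisfies
$$\int\pi_-(x-uv)\,\nu(du)\le\pi(x).$$
Take $\nu$ to be the law of $\frac b3(\beta+U+U')$, where $\beta$ is a fair bit independent of $U,U'$. The last display lets us generate the group sum as a mixture. With probability $\int\pi_-\ge1/2$, it is a vector with density proportional to $\pi_-$, plus an independent $\nu$-distributed multiple of $v$. In that case call the group *successful*.

Do this independently for all good groups, and let $N$ be the number of successes. By Lemma 5.1(i),
$$\mathbb Ee^{-N}\le\Big(1-\frac{1-e^{-1}}4\Big)^q,\qquad\text{so}\qquad\Pr[N\le q/10]\le e^{-q/20}.$$
For large enough $C$, the assumption on $m$ gives $q\ge1000p$ and $e^{-q/20}\le e^{-p}/\sqrt m$.

Suppose that $N>q/10$. Condition on everything except the $N$ fair bits and the two uniform variables of the first successful group. Then $S=S^\circ+\frac b3Yv$, where $S^\circ$ is fixed and $Y$ has density $\rho$. Integration by parts and Lemma 5.2 bound the conditional expectation of $\langle H,\nabla\varphi(S)\rangle$ by
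$$\frac{3h}b\cdot O\big(\sqrt{p/N}\big)\,\big(\mathbb E_Y\varphi(S)+e^{-p}\big).$$
Since $b^2N=\Omega(gq)=\Omega(m)$, this case contributes cost $O(h\sqrt{p/m})$.

For the remaining case, note that $Z_T$ is independent of $(\mathcal G,N)$ and of $S-Z_T$, jointly. Integrating by parts in $Z_T$,
$$\mathbb E\big[\mathbf 1_{N\le q/10}\langle H,\nabla\varphi(S)\rangle\big]=\mathbb E\big[\mathbf 1_{N\le q/10}\,\varphi(S)\langle H,Z_T\rangle\big]\le he^{-q/20}\le\frac{he^{-p}}{\sqrt m}.$$
Both integrations by parts were conditional on $\mathcal G$, so $\varphi$ may depend on $\mathcal G$. ∎

*Proof of Theorem 1.1(b) and (c).* Take $M=\lceil(m/k)^{1/3}\rceil$, which is at most $m/10$. By Lemmas 3.2, 3.3 and 5.3, the derivative has cost
$$O\left(s\sqrt p\,\Big(\frac1{\sqrt{Mk}}+\frac M{\sqrt m}\Big)\right)=O\left(s\sqrt{p\Big(\frac1m+\frac1{(mk^2)^{1/3}}\Big)}\right).$$
Lemma 3.1(ii) gives (b).

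If $t=T$, then $X_{T-1}$ is $\mathcal G$-measurable and does not depend on $\theta$. For a test function of both $X_{T-1}$ and $S$,
$$\frac d{d\theta}\mathbb E\varphi(X_{T-1},S)=\mathbb E\big\langle\Delta(X_{T-1}),\nabla_S\varphi(X_{T-1},S)\big\rangle .$$
All but at most three checkpoints are early. Lemma 5.3 with $h=s$, followed by the argument of Lemma 3.1(ii), gives (c). ∎

## 6 Private SCO with Constant Batches

We apply Theorem 1.1 to stochastic convex optimization (SCO). Let $\mathcal K$ be a closed convex set of diameter $D$. Let the losses $f(\cdot,x)$ be convex and $\beta$-smooth on $\mathbb R^d$, with gradients of norm at most $L$ on $\mathcal K$. Write $F(w)=\mathbb E_{x\sim\mathcal P}f(w,x)$ and $F^*=F(w^*)=\min_{\mathcal K}F$.

Split the $n$ samples into $T=n/B$ batches of size $B$, and let $F_r$ be the average loss on batch $r$. By discarding at most a constant fraction of the samples, assume that $T=k^2$.

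**Algorithm 1** (Checkpoint-SGD).

1. Start at $w_0\in\mathcal K$. For $r=1,\dots,T$, draw $\xi_r\sim\mathcal N(0,\sigma_0^2\mathbb I)$ and set
$$v_r=w_{r-1}-\eta\big(\nabla F_r(w_{r-1})+\xi_r\big),\qquad w_r=\Pi_{\mathcal K}(v_r).$$
2. Draw a public offset $o$ uniformly from $[k]$, and let $\mathcal I=\{o,o+k,\dots,o+(k-1)k\}$.
3. Return $\hat w=\Pi_{\mathcal K}\big(\frac1k\sum_{i\in\mathcal I}v_i\big)$.

We average before projecting because the $v_r$ are the states of the CNI. The random offset is needed only for utility.

**Theorem 6.1.** *Let $\varepsilon\le1$ and $B\le\sqrt n\min\{1,L/(\beta D)\}$. Put $\lambda=\sqrt\ell$ if $k\ge C\ln(2d)\ln(2k/\delta)$, and $\lambda=\ell^2$ otherwise. For suitable $\eta$ and $\sigma_0$, Algorithm 1 is $(\varepsilon,\delta)$-differentially private for every order of the data. On i.i.d. samples from $\mathcal P$,*
$$\mathbb EF(\hat w)-F^*=O\left(LD\Big(\frac1{\sqrt n}+\frac{\lambda\sqrt d}{\varepsilon\,n^{3/4}B^{1/4}}\Big)\right).$$

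*Proof.* For a large constant $C'$, set
$$\sigma_0=\frac{C'L\lambda}{\varepsilon BT^{1/4}},\qquad V^2=\frac{L^2}B+d\sigma_0^2,\qquad\eta=\min\Big\{\frac1{2\beta},\frac D{V\sqrt T}\Big\}.$$
Projections and gradient steps with $\eta\le2/\beta$ are contractions. Hence $(v_r)$ is a CNI with $s=2\eta L/B$ and $\sigma=\eta\sigma_0$. Theorem 1.1 with $m=k$ gives privacy for each value of $o$.

For utility, let $\zeta_r=\nabla F_r(w_{r-1})+\xi_r-\nabla F(w_{r-1})$. This vector is conditionally centered and satisfies $\mathbb E\|\zeta_r\|^2\le V^2$. As in the usual analysis of smooth SGD [Lan12], convexity, smoothness and the projection inequality give
$$F(w_r)-F^*\le\frac{\|w_{r-1}-w^*\|^2-\|w_r-w^*\|^2}{2\eta}-\frac{\|w_r-w_{r-1}\|^2}{4\eta}-\langle\zeta_r,w_r-w^*\rangle .$$
The last two terms sum to at most $\eta\|\zeta_r\|^2-\langle\zeta_r,w_{r-1}-w^*\rangle$. Summing over $r$ and using $F(w_0)-F^*\le LD$,
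$$\frac1T\sum_{r=0}^{T-1}\mathbb EF(w_r)-F^*\le\frac{LD}T+\frac{D^2}{2\eta T}+\eta V^2.\tag{4}$$

Let $\bar w,\bar g,\bar\zeta$ be the averages over $i\in\mathcal I$ of $w_{i-1}$, $\nabla F(w_{i-1})$ and $\zeta_i$. Put $u=\hat w-\bar w$. Since $\hat w=\Pi_{\mathcal K}(\bar w-\eta(\bar g+\bar\zeta))$ and $\bar w\in\mathcal K$, we have $\langle\bar g+\bar\zeta,u\rangle\le-\|u\|^2/\eta$. Therefore
$$\begin{aligned}F(\hat w)&\le\frac1k\sum_{i\in\mathcal I}F(w_{i-1}+u)\le\frac1k\sum_{i\in\mathcal I}F(w_{i-1})+\langle\bar g,u\rangle+\frac\beta2\|u\|^2\\&\le\frac1k\sum_{i\in\mathcal I}F(w_{i-1})+\frac\eta2\|\bar\zeta\|^2 .\end{aligned}$$
Average over $o$ and apply (4). The excess loss is at most $(LD+\beta D^2)/T+2DV/\sqrt T$. The bound on $B$ makes the first term $O(LD/\sqrt n)$, and substituting $V$ gives the claim. ∎

Up to factors in $\ln(1/\delta)$, Algorithm 1 matches the non-private rate whenever $d\le\varepsilon^2\sqrt{nB}$. Without amplification, the same calculation requires $d\le\varepsilon^2B$. For $\beta=O(L/D)$, the range grows from $\varepsilon^2n^{1/2}$ to $\varepsilon^2n^{3/4}$. In higher dimensions, the algorithms of [FKT20], which vary the batch size or the step size, have a better guarantee.

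## 7 Limits of Amplification by Past Noise

We again take $\sigma=1$.

### 7.1 No Weighted Average Does Better

The examples below adapt the one in [FKT20, Section 6] by moving its stretch of identity maps.

**Theorem 7.1.** *For all real weights $(c_1,\dots,c_T)\ne0$, there are two one-dimensional CNIs, differing by $s$ at one step, with the following property. The sums $\sum_rc_rX_r$ and $\sum_rc_rX'_r$ are Gaussians of equal variance whose means are $\mu$ standard deviations apart, where*
$$\mu^2\ge\frac{s^2}{2\lceil\sqrt T\rceil}.$$
*For equal weights on $\{k,2k,\dots,mk\}$, one can achieve $\mu^2=\Omega\big(s^2(m^{-1}+(mk^2)^{-1/3})\big)$.*

For $\mu\le1$ and $\delta\ll\mu^2$, such Gaussians are $(\varepsilon,\delta)$-indistinguishable only if $\varepsilon=\Omega(\mu\sqrt\ell)$. So Theorem 1.1(b) is tight in this range, and the spacing $k=\sqrt T$ is optimal among all fixed weightings.

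*Proof.* Fix a window of $K$ consecutive steps starting at $t$, and let $\Gamma$ be the sum of $|c_r|$ over the window. Outside the window set $\psi_r=0$. At step $t$ set $\psi_t=0$ and $\psi'_t=\pm s$. On the rest of the window set $\psi_r(x)=\pm x$. Choose the signs so that $c_r(X'_r-X_r)=s|c_r|$ throughout the window when the two runs share their noise.

The means then differ by $s\Gamma$. Each noise variable in the window has a coefficient of absolute value at most $\Gamma$, and every other $Z_r$ has coefficient $c_r$. Hence
$$\mu^2\ge\frac{s^2\Gamma^2}{\|c\|^2+K\Gamma^2}.$$

Partition $[T]$ into at most $\lceil\sqrt T\rceil$ windows of length at most $\lceil\sqrt T\rceil$. Their values of $\Gamma^2$ sum to at least $\|c\|^2$. One window therefore has $\Gamma^2\ge\|c\|^2/\lceil\sqrt T\rceil$, which gives the first claim.

For equal weights, a window consisting of one checkpoint gives $\mu^2\ge s^2/(m+1)$. This suffices if $m<k$. Otherwise let $M=\lfloor(m/k)^{1/3}\rfloor$ and use the window $[1,Mk]$, which gives
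$$\mu^2\ge\frac{s^2M^2}{m+kM^3}\ge\frac{s^2}{8(mk^2)^{1/3}}.\qquad∎$$

### 7.2 No Dimension-Free Amplification When an Earlier Iterate Is Revealed

The iterate $X_{T-1}$ does not depend on the last sample. Nevertheless, in very high dimension, revealing it lets an observer cancel the past noise. Among exponentially many coordinates, some end at a value that they can reach only by following one path very closely. The last map can place the sample in those coordinates.

**Theorem 7.2.** *Let $T\ge2$, $\alpha\in(0,1)$ and $d\ge\exp(C(T^5/\alpha^2+s^2))$. There are two CNIs, differing by at most $s$ at step $T$, such that the following holds for every checkpoint set containing $T$. With probability at least $1-\alpha$, the iterate $X_{T-1}$ determines a unit vector $v$ and a number $b$ for which*
$$\langle v,S\rangle-b=\chi s+\langle v,Z_T\rangle+E,\qquad\mathbb E[E^2\mid X_{T-1}]\le\alpha^2 .$$
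*Here $\chi\in\{0,1\}$ indicates which CNI was run.*

Thus the observer recovers the unamplified Gaussian mechanism up to an error of size $\alpha$.

*Proof.* Put $\lambda=4T/\alpha$ and $N=T-1$. For $r\le N$, run the following CNI independently in each coordinate:
$$X_0=0,\qquad X_r=-|X_{r-1}-\lambda(r-1)|+Z_r .$$
In one coordinate let $Y_r=X_r-\lambda r$, so that $Z_r=\lambda r+Y_r+|Y_{r-1}|$. Given $Y_N=y\ge0$, the vector $(Y_1,\dots,Y_{N-1})$ has density proportional to
$$\exp\Big(-\lambda\sum_{r<N}\big(rY_r+(r+1)|Y_r|\big)-y|Y_{N-1}|\Big)\cdot e^{-R},\qquad0\le R\le2\sum_{r<N}Y_r^2,$$
where $R$ collects the quadratic terms.

The first factor defines a product of two-sided exponential laws with all rates at least $\lambda$. Under this product law, $\mathbb EY_r^2\le2/\lambda^2$, and Jensen's inequality gives $\mathbb Ee^{-R}\ge e^{-4T/\lambda^2}$. Consequently, for every $y\ge0$,
$$\mathbb E\Big[\Big(\sum_{r<N}|Y_r|\Big)^2\ \Big|\ Y_N=y\Big]\le e^{4T/\lambda^2}\,\frac{2T^2}{\lambda^2}\le\alpha^2.\tag{5}$$

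Integrating the joint density over $[0,1]^{N-1}\times[s,s+1]$ shows that $\Pr[Y_N\ge s]\ge\exp(-O(\lambda^2T^3+s^2))$. By the assumption on $d$, some coordinate has $Y_N\ge s$ with probability at least $1-\alpha$.

For the last step, set $\psi_T=0$. Let $\psi'_T(x)$ be the projection of the coordinatewise positive part $(x-\lambda N\mathbf 1)_+$ onto the ball of radius $s$. Both maps are contractions, and they differ by at most $s$. On the event above, $\psi'_T(X_N)=sv$ for a unit vector $v$ supported on coordinates with $Y_N\ge0$.

Let $b$ be the conditional mean of $\langle v,S-X_T\rangle$ given $X_N$, and let $E$ be the deviation from this mean. The coordinates remain independent given $X_N$. By (5), the conditional variance of $E$ is at most $\sum_jv_j^2\alpha^2=\alpha^2$. Finally, $\langle v,X_T\rangle=\chi s+\langle v,Z_T\rangle$. ∎
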